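# Invariance of Domain and the Morse Index for Subgradient Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonsingularity of the strict second-order subdifferential of a function makes its stationary points locally unique under tilt perturbations, but it does not make them exist. Existence has come from prox-regularity or other special structure. We show that, for every closed proper function on $\mathbb R^n$, local uniqueness implies existence, provided that stationarity is understood in the sense of Morse theory and uniqueness refers to the point together with its value. At a limiting subgradient the stationary point also has a Morse index. An inverse function theorem with the exact Lipschitz modulus follows. The subgradients involved are the usual ones for amenable functions, and they lie between the limiting and Clarke subgradients for Lipschitz functions. For limiting subgradients alone the theorem is false.

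Three further results hold at limiting subgradients, under a condition on function values that is automatic for Lipschitz and amenable functions. When the derivative test for prox-regularity gives a value above $-\infty$, the index is the only remaining obstruction. Local monotonicity of the Morse subgradients implies variational convexity. Finally, the inverse function theorem extends to generalized equations with a Lipschitz nongradient term, for subgradients generated by a monotone smoothing.

**Keywords:** *second-order variational analysis, strict graphical derivatives, strong metric regularity, invariance of domain, Morse index, microsupport, prox-regularity, variational convexity.*

## 1 Introduction

An inverse function theorem must deliver both uniqueness and existence. For subgradient mappings, the strict second-order subdifferential of Rockafellar [17] delivers the first. Its nonsingularity makes the stationary points of $f(x)-v\cdot x$ locally unique and Lipschitz continuous in $v$, but only over the set of $v$ for which there are any [17, Proposition 3.3]. That set need not be a neighborhood.

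Existence has therefore been drawn from other sources: the structure of nonlinear programming [12], [15], single-valuedness [13], inner semicontinuity [18, 9.54], or prior knowledge that the graph is a manifold, as it is under prox-regularity [2]. Recent work on strong regularity of subgradient mappings, such as [14], also stays within prox-regularity. Here we prove that no structure is needed once stationary points are counted in the way Morse theory counts them.

Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ is closed and proper, $E=\operatorname{epi}f$, and $j(x)=\frac12|x|^2$. We write $\partial f$ for the limiting subdifferential, and $\partial^Cf$ for the Clarke subdifferential of a locally Lipschitz $f$. Other terminology follows [17] and [18]. The difficulty already appears for very simple functions.

**Counterexample 1.1** (uniqueness without existence). *There is a piecewise quadratic $f$ on $\mathbb R^2$, with $0$ a proximal subgradient at $0$, such that $(\partial f)^{-1}$ is single-valued and Lipschitz continuous on its domain, but that domain is not a neighborhood of $0$.*

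**Details.** Let $f=\min\{-\frac12x_1^2+\frac14x_2^2,\ \frac14x_1^2-\frac12x_2^2\}$, so that $f\ge -j$. The subgradients are the gradients of the active pieces. The first piece is active where $|x_1|\ge|x_2|$, and its gradient maps that region linearly and bijectively onto the cone $|v_2|\le\frac12|v_1|$. The second gives the cone $|v_1|\le\frac12|v_2|$. These closed cones meet only at $0$, so the inverse is Lipschitz continuous on their union. No vector $(\varepsilon,\varepsilon)\ne0$ is a subgradient. □

This $f$ has a strict maximum at $0$, and its tilts still have maximizers. Some of them sit on concave ridges, where limiting subgradients do not register them. The following notion does. Cohomology is Čech cohomology with rational coefficients.

**Definition 1.2** (critical groups and Morse subgradients). *For $\varphi\in\mathcal C^1$ and $(x,t)\in E$, the critical groups are*
$$C^q(\varphi;x,t)=\varinjlim_U H^q\big(U\cap E,\ U\cap E\cap\{(x',t')\mid t'-\varphi(x')<t-\varphi(x)\}\big),$$
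*with $U$ ranging over the neighborhoods of $(x,t)$. The Morse graph $\Lambda$ of $f$ is the closure of the set of triples $(x,\nabla\varphi(x),t)$ for which $C^*(\varphi;x,t)\ne0$. A vector $v$ is a Morse subgradient at $x$ if $(x,v,f(x))\in\Lambda$.*

The coordinate $t$ does the work that $f$-attentive convergence does in [17]. Every limiting subgradient is a Morse subgradient. The two agree for amenable functions, and for Lipschitz functions every Morse subgradient is a Clarke subgradient (Section 2).

For the indicator of the complementarity set $\{x\in\mathbb R^2_+\mid x_1x_2=0\}$, the Morse subgradients at $0$ are the $v$ with $v_1v_2\ge0$. This is C-stationarity, whose topological role was identified in [8]. Its strong stability was characterized in [9] under a linear independence condition.

Our main result is the following.

**Theorem 1.3** (invariance of domain and the Morse index). *Let $\bar p=(\bar x,\bar v,\bar t)\in\Lambda$, and suppose that in some neighborhood of $\bar p$ no two points of $\Lambda$ have the same $v$. Then there are arbitrarily small open neighborhoods $N$ of $(\bar x,\bar t)$ and $V$ of $\bar v$, and a ball $B$ around $\bar x$, with the following properties.*

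(a) *For each $v\in V$ there is exactly one $(x(v),t(v))\in N$ with $(x(v),v,t(v))\in\Lambda$, and it depends continuously on $v$. The stationary value $c(v)=t(v)-v\cdot x(v)$ is $\mathcal C^1$, with $\nabla c(v)=-x(v)$.*

(b) *The critical groups at $(x(v),t(v))$ for $\varphi(x)=v\cdot x$ are nonzero and independent of $v\in V$. For every $\varphi\in\mathcal C^1$ with $\nabla\varphi(B)\subset V$ there exists $(x,t)\in N$ with $(x,\nabla\varphi(x),t)\in\Lambda$.*

(c) *If $\bar t=f(\bar x)$ and $\bar v\in\partial f(\bar x)$, these groups are $\mathbb Q$ in a single degree $k\in\{0,\dots,n\}$ and vanish in all others. This Morse index $k$ is $0$ if and only if $\bar x$ is a local minimizer of $f(x)-\bar v\cdot x$.*

The extra assumption in (c) is needed. For the indicator of three distinct rays from $0$ into the half-plane $x_1>0$, at $\bar v=(1,0)$, the critical group has dimension two.

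Section 2 compares Morse subgradients with familiar ones, and Section 3 proves Theorem 1.3. Section 4 turns it into derivative tests for strong regularity and prox-regularity. It also shows that local maximal monotonicity of the *limiting* subdifferential does not imply variational convexity, contrary to the implication (d)⇒(b) stated in [17, Theorem 1.1]. We make no use of that implication. Section 5 treats generalized equations by a different argument.

The set $\Lambda$ is a slice of the microsupport of Kashiwara and Schapira [10]. Its use as a subdifferential is due to Vichery [20]. The cutoff and the integral transform in Section 3 are local versions of standard constructions in that theory.

When $\Lambda$ is known to lie in a suitable $\mathcal C^1$ manifold, existence can be read from the involutivity theorem [10, 6.5.4], of which [7] gives a refinement suited to $\mathcal C^0$ symplectic topology. In Theorem 1.3 the inverse is known at the outset only to be continuous on some closed set. For $f\in\mathcal C^1$, existence is Brouwer's theorem, and the constancy of critical groups is an idea used in work on Šverák's index conjecture; see [6].

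## 2 Morse subgradients and smoothings

We use bounded complexes $\mathcal F$ of sheaves of rational vector spaces. For a locally closed set $A$, $\mathbb Q_A$ is the constant sheaf on $A$ extended by zero, and $\mathcal F_A=\mathcal F\otimes\mathbb Q_A$. The *microsupport* $SS(\mathcal F)$ is the closure of the set of pairs $(z,\nabla\psi(z))$, with $\psi\in\mathcal C^1$, for which the stalk $(R\Gamma_{\{\psi\ge\psi(z)\}}\mathcal F)_z$ is nonzero.

For $\mathcal F=\mathbb Q_E$ and $\psi=t-\varphi(x)$, the cohomology of this stalk is $C^*(\varphi;x,t)$. By the implicit function theorem, any $\psi$ with $\partial_t\psi>0$ can be replaced by one of this form. Thus
$$(x,v,t)\in\Lambda\iff\big((x,t),(-v,1)\big)\in SS(\mathbb Q_E).\tag{2.1}$$

We need proper base change and the projection formula [10, §2.6], along with four facts.

**(S1)** [10, 5.3.3] If $\psi$ is smooth with $\nabla\psi\ne0$ on $\{\psi=0\}$, the nonzero covectors in $SS(\mathbb Q_{\{\psi\ge0\}})$ and in $SS(\mathbb Q_{\{\psi<0\}})$ are the positive multiples of $\nabla\psi$ along $\{\psi=0\}$.

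**(S2)** [10, 5.4.14] If no nonzero covector of $SS(\mathcal F)$ has its negative in $SS(\mathcal G)$ at the same point, then $SS(\mathcal F\otimes\mathcal G)\subset SS(\mathcal F)+SS(\mathcal G)$, the sum being taken at each point.

**(S3)** [10, 5.4.19] Suppose $\mathcal F$ has compact support, $\psi\in\mathcal C^1$, and $(z,\nabla\psi(z))\notin SS(\mathcal F)$ whenever $a\le\psi(z)<b$. Then $H^*(\{\psi<b\};\mathcal F)\to H^*(\{\psi<a\};\mathcal F)$ is an isomorphism.

**(S4)** [10, 5.1.1] Suppose, for $\mathcal F$ on $\mathbb R^n\times\mathbb R$, that there are $\eta,\varepsilon>0$ such that
$$H_c^*\big(\{-\varepsilon<t\le t_1-\eta|x-x_1|\};\mathcal F\big)=0$$
for all $(x_1,t_1)$ near $(0,0)$. Then $((0,0),(0,1))\notin SS(\mathcal F)$.

We also use the following formula. For continuous functions $a,b$ with $\{a\le b\}$ compact,
$$H_c^*\big(E\cap\{a(x)<t\le b(x)\}\big)\cong H_c^*\big(\{x\mid a(x)<f(x)\le b(x)\}\big).\tag{2.2}$$
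To see this, project the compact pair $(E\cap\{a\le t\le b\},\,E\cap\{t=a\le b\})$ to $\mathbb R^n$. All fibers are intervals or points, so the Vietoris–Begle theorem [19] applies.

**Proposition 2.1** (elementary properties).

(a) *For $\varphi\in\mathcal C^1$, the Morse graph of $f+\varphi$ is the image of $\Lambda$ under $(x,v,t)\mapsto(x,v+\nabla\varphi(x),t+\varphi(x))$.*

(b) *$C^0(\varphi;x,t)\ne0$ if and only if $t=f(x)$ and $x$ is a local minimizer of $f-\varphi$. In that case $C^*(\varphi;x,t)$ is $\mathbb Q$ in degree $0$ and vanishes otherwise.*

(c) *$(x,v,f(x))\in\Lambda$ whenever $v\in\partial f(x)$.*

(d) *If $\operatorname{dom}f$ is closed and $f$ is continuous relative to it, then $t=f(x)$ throughout $\Lambda$.*

**Proof.** Part (a) is immediate from the definition.

A nonzero element of $C^0$ is the germ of a locally constant function on $E$ that is nonzero at $(x,t)$ and vanishes where $t'-\varphi(x')$ is lower. It exists exactly when there are no such lower points nearby, and this gives (b).

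Each regular subgradient is $\nabla\varphi(x)$ for some $\varphi\in\mathcal C^1$ such that $f-\varphi$ has a local minimum at $x$ [18, 8.5]. Taking limits gives (c).

In (d), near a point of $E$ with $t>f(x)$, the set $E$ coincides with $\operatorname{dom}f\times\mathbb R$. Sliding in the $t$ direction shows that all critical groups vanish there. □

Upper bounds on $\Lambda$ come from smooth approximations, much like those used in computation [3].

**Definition 2.2** (monotone smoothing). *A monotone smoothing of $f$ on an open set $X$ is a family of $\mathcal C^1$ functions $f_\lambda$, for small $\lambda>0$, such that $f_\lambda(x)$ and $\nabla f_\lambda(x)$ are continuous in $(\lambda,x)$ and $f_\lambda(x)$ increases to $f(x)$ as $\lambda\searrow0$. Its limit graph $G$ consists of the limits, with $x\in X$, of points*
$$\Gamma_{\lambda^\nu}(x^\nu)=\big(x^\nu,\nabla f_{\lambda^\nu}(x^\nu),f_{\lambda^\nu}(x^\nu)\big),\qquad\lambda^\nu\searrow0.$$

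Recall that $f$ is *amenable* at $\bar x\in\operatorname{dom}f$ if locally $f=g\circ H$, where $g$ is closed, proper and convex, $H\in\mathcal C^1$, and no nonzero $y\in N_{\operatorname{dom}g}(H(\bar x))$ has $\nabla H(\bar x)^Ty=0$. Such a function need not be prox-regular.

**Proposition 2.3** (comparison with other subgradients). *Over $X$ one has $\Lambda\subset G$ for every monotone smoothing. In particular:*

(a) *If $f$ is Lipschitz near $\bar x$, there is a monotone smoothing near $\bar x$ with*
$$\Lambda\subset G\subset\{(x,v,f(x))\mid v\in\partial^Cf(x)\}.$$

(b) *If $f$ is amenable at $\bar x$, there is a monotone smoothing near $\bar x$ with*
$$\Lambda=G=\{(x,v,f(x))\mid v\in\partial f(x)\}.$$

**Proof.** Take a point outside $G$. After a translation and a tilt it is the origin. For some $\eta>0$ and all small $\lambda$, we then have $|\nabla f_\lambda(x)|>2\eta$ whenever $(x,f_\lambda(x))$ is in a fixed neighborhood of $(0,0)$.

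Let $b(x)=t_1-\eta|x-x_1|$, with $\varepsilon$ and $(x_1,t_1)$ so small that $\{-\varepsilon\le t\le b(x)\}$ lies in that neighborhood. Near the compact set $A=\{-\varepsilon\le f_\lambda\le b\}$, choose a smooth vector field $u$ with $|u|\le1$ and $\nabla f_\lambda\cdot u<-\eta$. Both $f_\lambda$ and $f_\lambda-b$ decrease along its flow, so $A$ deformation retracts onto $A\cap\{f_\lambda=-\varepsilon\}$. By (2.2),
$$H_c^*\big(\operatorname{epi}f_\lambda\cap\{-\varepsilon<t\le b\}\big)=0.$$
The sets $\operatorname{epi}f_\lambda$ decrease to $E$. By continuity of Čech cohomology for compact pairs, the same vanishing holds for $E$. Now (S4) and (2.1) show that the origin is not in $\Lambda$.

For (a), take $f_\lambda(x)=\int f(x-\lambda y)\theta(y)\,dy-L\lambda$. Here $L$ is a Lipschitz constant and $\theta$ is a smooth probability density supported in the unit ball. This family is monotone, and limits of its gradients are Clarke subgradients.

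For (b), take $f_\lambda=(e_\lambda g)\circ H$, where $e_\lambda g$ is the Moreau envelope. Suppose $\Gamma_{\lambda^\nu}(x^\nu)\to(x,v,t)$. There are $y^\nu\in\partial g(z^\nu)$, with $z^\nu=H(x^\nu)-\lambda^\nu y^\nu$, such that
$$\nabla H(x^\nu)^Ty^\nu\to v,\qquad g(z^\nu)+\lambda^\nu j(y^\nu)\to t.$$
Since $g$ has an affine minorant, $z^\nu\to H(x)\in\operatorname{dom}g$. If $y^\nu$ were unbounded, a cluster point of $y^\nu/|y^\nu|$ would violate the constraint qualification, which persists near $\bar x$. So we may assume $y^\nu\to y\in\partial g(H(x))$. Then $t=f(x)$ and $v=\nabla H(x)^Ty\in\partial f(x)$. Proposition 2.1(c) completes the proof. □

## 3 Invariance of domain by way of localized cohomology

The proof of Theorem 1.3 has two stages. We first cut out a piece of $E$ whose cohomology $\mathcal C$ equals the critical group for every small tilt, and vanishes if some tilt has no stationary point. We then show that the cohomology of each small concave cap of $E$ has $\mathcal C$ as a tensor factor. This prevents $\mathcal C$ from vanishing, and near a proximal subgradient it forces $\dim\mathcal C=1$.

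**Lemma 3.1** (cutoff). *Suppose the origin is an isolated point of $\Lambda\cap\{v=0\}$, and let $W$ be a neighborhood of it. There are $\eta>0$, a ball $B$ around $0$, an open neighborhood $N\subset B\times\mathbb R$ of $(0,0)$, and a sheaf $\mathcal F$ with compact support in $B\times\mathbb R$, such that:*

(a) *$\mathcal F=\mathbb Q_E$ on $N$, and $(x,v,t)\in W$ when $(x,t)\in N$ and $|v|\le\eta$.*

(b) *For $|v|\le\eta$, one has $((x,t),(-v,1))\in SS(\mathcal F)$ if and only if $(x,t)\in N$ and $(x,v,t)\in\Lambda$. These triples form a compact set.*

(c) *The cohomology $\mathcal C=H^*(\mathbb R^{n+1};\mathcal F)$ vanishes outside degrees $0,\dots,n$.*

**Proof.** Choose a box $R=\{|x|\le\rho,\ |v|\le\eta_0,\ |t|\le\delta_0\}\subset W$ in which the origin is the only point of $\Lambda$ with $v=0$. Using compactness, choose positive numbers in this order:

- $\eta_1\le\eta_0$, such that points of $\Lambda\cap R$ with $|v|\le\eta_1$ have $|x|<\rho/2$;
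- $\delta<\min\{\delta_0,\eta_1\rho/2\}$;
- $\eta\le\eta_1$, such that points of $\Lambda\cap R$ with $|v|\le\eta$ have $|t|<\delta$.

Take a smooth function $\ell\le\delta$ with $|\nabla\ell|\le\eta_1$, equal to $\delta$ for $|x|\le\rho/2$ and negative for $|x|\ge\rho$. Put
$$L=\{-\ell(x)<t\le\ell(x)\},\qquad\mathcal F=\mathbb Q_E\otimes\mathbb Q_L,$$
and let $N=\{|x|<\rho/2,\ |t|<\delta\}$ and $B=\{|x|\le\rho\}$. Then (a) holds, and (c) follows from (2.2).

By (S1) and (S2), each nonzero covector of $SS(\mathbb Q_L)$ lies over a point with $|t|=\ell(x)$. It has the form $-\beta(-u,1)$, with $\beta>0$ and $u$ in the segment $[-\nabla\ell(x),\nabla\ell(x)]$. At such a point,
$$(x,w,t)\notin\Lambda\quad\text{whenever }w\in[u,v]\text{ and }|v|\le\eta.\tag{3.1}$$
Indeed, membership would force $|x|<\rho/2$, because $|w|\le\eta_1$. Then $u=0$ and $|t|=\delta$, whereas $|w|\le\eta$ requires $|t|<\delta$.

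The case $w=u$ of (3.1) allows (S2) to be applied to $\mathcal F$. So if $(-v,1)$ belongs to $SS(\mathcal F)$ over $(x,t)$, then
$$\Big(x,\ \frac{v+\beta u}{1+\beta},\ t\Big)\in\Lambda$$
for some $\beta\ge0$ and $u$ as above, where $\beta=0$ if $|t|<\ell(x)$. For $|v|\le\eta$, (3.1) excludes $|t|=\ell(x)$. Hence $(x,v,t)\in\Lambda\cap R$, and therefore $(x,t)\in N$. The converse follows from (a). The triples in question form the compact set $\Lambda\cap R\cap\{|v|\le\eta\}$. □

**Lemma 3.2** (functions with at most one stationary point). *In the setting of Lemma 3.1, let $\varphi\in\mathcal C^1$ have $|\nabla\varphi|\le\eta$ on $B$. Put $\psi=t-\varphi(x)$ and*
$$Z=\{(x,t)\in N\mid(x,\nabla\varphi(x),t)\in\Lambda\}.$$

(a) *If $Z=\emptyset$, then $\mathcal C=0$ and $H^*(\{\psi\le a\};\mathcal F)=0$ for all $a$.*

(b) *If $Z=\{z\}$, then $H^*(\{\psi\le a\};\mathcal F)=0$ for $a<\psi(z)$, and the restriction $\mathcal C\to H^*(\{\psi\le a\};\mathcal F)$ is an isomorphism for $a\ge\psi(z)$. Moreover $C^*(\varphi;z)\cong\mathcal C$.*

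**Proof.** By Lemma 3.1(b), $Z$ is the set where $\nabla\psi$ belongs to $SS(\mathcal F)$. Since the support is compact, $H^*(\{\psi\le a\};\mathcal F)$ is the direct limit of $H^*(\{\psi<b\};\mathcal F)$ as $b\searrow a$. All assertions but the last now follow from (S3).

For the last, let $c=\psi(z)$ and $\mathcal G=R\Gamma_{\{\psi\ge c\}}\mathcal F$. The same direct limit gives a long exact sequence
$$\cdots\to H^q(\{\psi\le c\};\mathcal G)\to H^q(\{\psi\le c\};\mathcal F)\to H^q(\{\psi<c\};\mathcal F)\to\cdots.$$
On $\{\psi\le c\}$ the stalks of $\mathcal G$ vanish except possibly at $z$, so the first term is $C^q(\varphi;z)$. The second is $\mathcal C^q$, and the third vanishes by (S3). □

Now assume the hypothesis of Theorem 1.3. Normalize $\bar p$ to be the origin, and apply Lemma 3.1 with $W$ a neighborhood where that hypothesis holds.

If $\mathcal C\ne0$, Lemma 3.2(a) shows that every $v$ with $|v|\le\eta$ has a stationary point $(x(v),t(v))\in N$. It is unique by hypothesis, and continuous in $v$ because its graph is compact. In that case $c(v)=t(v)-v\cdot x(v)$ is defined and continuous.

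**Lemma 3.3** (factorization). *Let $V_0$ be an open ball in $\{|v|\le\eta\}$, and let $q_1\le q_2$ be finite convex functions on $V_0$. Suppose the functions*
$$b_i(x)=\inf_{v\in V_0}\{v\cdot x+q_i(v)\}$$
*are finite, and let $S=\{b_1(x)<t\le b_2(x)\}$. If $\mathcal C=0$, then $H_c^*(S;\mathcal F)=0$. If $\mathcal C\ne0$, then*
$$H_c^{*-n}(S;\mathcal F)\cong\mathcal C\otimes H_c^*\big(\{v\in V_0\mid q_1(v)<c(v)\le q_2(v)\}\big).\tag{3.2}$$

**Proof.** Let $\widetilde{\mathcal F}$ be the pullback of $\mathcal F$ to $\mathbb R^{n+1}\times V_0$. Consider the open sets
$$Z_i=\{(x,t,v)\mid t-v\cdot x>q_i(v)\},\qquad Z_2\subset Z_1.$$
We compute $H_c^*(Z_1\setminus Z_2;\widetilde{\mathcal F})$ through each of the two projections.

For either projection $r$, there are natural morphisms $\mathcal G_2\to\mathcal G_1\to\mathcal K$, where $\mathcal G_i=Rr_!(\widetilde{\mathcal F}_{Z_i})$ and $\mathcal K=Rr_!\widetilde{\mathcal F}$. Suppose there are open sets $O_2\subset O_1$ such that $\mathcal G_i\to\mathcal K$ is an isomorphism on stalks over $O_i$, and $\mathcal G_i$ has zero stalks elsewhere. Then $\mathcal G_i\cong\mathcal K_{O_i}$ compatibly, and hence
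$$Rr_!\big(\widetilde{\mathcal F}_{Z_1\setminus Z_2}\big)\cong\mathcal K_{O_1\setminus O_2}.\tag{3.3}$$

First project to $(x,t)$. Here $\mathcal K=\mathcal F[-n]$. The fiber of $Z_i$ is an open convex subset of $V_0$, nonempty exactly when $t>b_i(x)$. The inclusion of a nonempty open convex set in $V_0$ induces an isomorphism on $H_c^*$. Thus (3.3) holds with $O_i=\{t>b_i(x)\}$, and the cohomology being computed is $H_c^{*-n}(S;\mathcal F)$.

Next project to $v$. Here $\mathcal K$ is constant with cohomology $\mathcal C$, and the stalk of $\mathcal G_i$ at $v$ has cohomology $H_c^*(\{t-v\cdot x>q_i(v)\};\mathcal F)$. Apply Lemma 3.2 and the exact sequence of this open set and its complement. If $\mathcal C=0$, all these stalks vanish. If $\mathcal C\ne0$, we obtain (3.3) with $O_i=\{q_i<c\}$, and the projection formula gives (3.2). □

We will apply the lemma to *caps*
$$S=\{v_0\cdot x+a<t\le b_2(x)\},\qquad v_0\in V_0,\ a\in\mathbb R.$$
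For these, take $b_1(x)=\min\{b_2(x),\,v_0\cdot x+a\}$ and $q_1(v)=\sup_x\{b_1(x)-v\cdot x\}\le q_2(v)$. Since $b_1$ is an infimum of affine functions with slopes in $V_0$, it is recovered from $q_1$ as the lemma requires.

**Proof of Theorem 1.3.** Let $V=\{|v|<\eta\}$.

*Existence.* Suppose $\mathcal C=0$. Take $V_0=V$ and $q_2(v)=t_1-v\cdot x_1$, so that $b_2(x)=t_1-\eta|x-x_1|$. By Lemma 3.3, every cap $\{-\varepsilon<t\le b_2(x)\}$ has zero cohomology. Then (S4) and Lemma 3.1(b) contradict $0\in\Lambda$.

Hence $\mathcal C\ne0$. As noted before Lemma 3.3, this gives existence, uniqueness and continuity in (a). Part (b) follows from Lemma 3.2.

*The stationary value.* Suppose $\varphi\ge\varphi'$ both fall under Lemma 3.2(b), with stationary values $c_\varphi$ and $c_{\varphi'}$. Then $c_\varphi\le c_{\varphi'}$. Indeed, at $a=c_{\varphi'}$ the restriction isomorphism from $\mathcal C\ne0$ to the cohomology of $\{t-\varphi'\le a\}$ factors through that of $\{t-\varphi\le a\}$, which therefore cannot vanish.

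Given $v,v'\in V$, put $d=v'-v$ and $\varepsilon=\max_{w\in[v,v']}|x(w)-x(v)|$. For any $b>\varepsilon|d|$, choose a smooth $\beta:\mathbb R\to\mathbb R$ with
$$0\le\beta'\le1,\qquad\beta(\tau)\ge\tau,\qquad\beta(\tau)=b\ \text{ for }\tau\le\varepsilon|d|.$$
The function
$$\varphi(x)=v\cdot x+d\cdot x(v)+\beta\big(d\cdot(x-x(v))\big)$$
majorizes $v'\cdot x$ and has gradient in $[v,v']$. Its stationary points in $N$ therefore have $|x-x(v)|\le\varepsilon$, and there $\nabla\varphi=v$. So its only stationary point is $(x(v),t(v))$, with value $c(v)-d\cdot x(v)-b$. Letting $b\searrow\varepsilon|d|$, we get
$$c(v')\ge c(v)-d\cdot x(v)-\varepsilon|d|.$$
Interchanging $v$ and $v'$ and using the continuity of $x(\cdot)$ gives $\nabla c=-x$.

*The index.* Under the assumptions of (c), there are triples $(x_0,v_0,t_0)$ arbitrarily near $\bar p$ with $t_0=f(x_0)$ and $v_0$ a proximal subgradient at $x_0$ [18, 8.47]. Fix one with $(x_0,t_0)\in N$ and $v_0\in V$. Choose $r>0$ such that
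$$f(x)>t_0+v_0\cdot(x-x_0)-rj(x-x_0)\quad\text{for }x\ne x_0\text{ near }x_0.\tag{3.4}$$

Let $V_0\subset V$ be a ball centered at $v_0$, and take $q_2(v)=t_0-v\cdot x_0+r^{-1}j(v-v_0)$. Near $x_0$, the concave function $b_2$ equals the right side of (3.4). The cap
$$S=\{t_0-\varepsilon+v_0\cdot(x-x_0)<t\le b_2(x)\}$$
shrinks to $(x_0,t_0)$ as $\varepsilon\searrow0$. For small $\varepsilon$ it lies in $N$ and meets $E$ only at that point.

The left side of (3.2) is therefore one-dimensional, and so $\dim\mathcal C=1$. Lemma 3.1(c) gives the range of $k$, and Proposition 2.1(b) characterizes $k=0$. □

**Corollary 3.4** (invariance of domain for Clarke subgradients). *Let $f$ be Lipschitz near $\bar x$, and let $\bar v\in\partial f(\bar x)$. If some localization of $(\partial^Cf)^{-1}$ at $\bar v$ for $\bar x$ has at most one value at each point, then its domain is a neighborhood of $\bar v$, and near $\bar v$ it is the gradient of a $\mathcal C^1$ function.*

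**Proof.** Combine Theorem 1.3 with Propositions 2.1(c) and 2.3(a). □

## 4 Tests for strong regularity and prox-regularity

We apply the construction of [17, Definition 3.2] to the Morse graph.

**Definition 4.1** (strict second-order Morse subdifferential). *For $\bar p\in\Lambda$, write $\zeta\in\partial_M^2f(\bar p)(\xi)$ if there are $\tau^\nu\searrow0$ and sequences $(x^\nu,v^\nu,t^\nu)$ and $(x'^\nu,v'^\nu,t'^\nu)$ in $\Lambda$, both tending to $\bar p$, such that*
$$(x'^\nu-x^\nu,\ v'^\nu-v^\nu)/\tau^\nu\to(\xi,\zeta).$$

For amenable functions, and for Lipschitz functions with $\partial f=\partial^Cf$, this is exactly $\partial_*^2f$ of [17]. Since it does not record differences of function values, we also need the condition
$$\text{near }\bar p,\text{ no two points of }\Lambda\text{ have the same }(x,v).\tag{4.1}$$
By Section 2, (4.1) is automatic for amenable functions, and for any continuous function plus the indicator of any closed set.

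**Theorem 4.2** (inverse function theorem). *For any closed proper $f$ and any $\bar p=(\bar x,\bar v,\bar t)\in\Lambda$, the following are equivalent:*

(a) *Condition (4.1) holds, and $0\in\partial_M^2f(\bar p)(\xi)$ only for $\xi=0$.*

(b) *The conclusion of Theorem 1.3(a) holds with $x(\cdot)$ and $t(\cdot)$ Lipschitz continuous.*

(c) *There is a neighborhood $W$ of $\bar p$ such that $\Lambda\cap W$ has at most one point with $v=\nabla\varphi(x)$, for every quadratic $\varphi$ with $\nabla\varphi(\bar x)-\bar v$ and $\nabla^2\varphi$ sufficiently small.*

*In that case*
$$\operatorname{lip}x(\bar v)=\max\{\,|\xi|\ \mid\ \zeta\in\partial_M^2f(\bar p)(\xi),\ |\zeta|\le1\,\},\tag{4.2}$$
*and $x(\cdot)$ has a symmetric Jacobian at almost every $v$ near $\bar v$.*

**Proof.** Normalize differences of points of $\Lambda$ by $|x-x'|+|v-v'|$. By compactness, the nonsingularity in (a) is equivalent to an estimate $|x-x'|\le\kappa|v-v'|$ on $\Lambda$ near $\bar p$, and the infimum of such $\kappa$ is the right side of (4.2).

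Together with (4.1), this estimate gives the hypothesis of Theorem 1.3. Since $t(v)=c(v)+v\cdot x(v)$, we obtain (b). The symmetry of the Jacobian follows from $x=-\nabla c$. If (b) holds with constant $\kappa$, then (c) holds whenever $\kappa\|\nabla^2\varphi\|<1$.

Finally assume (c). We use a perturbation familiar from the theory of strong stability [11]. Linear $\varphi$ give (4.1). If nonsingularity fails, there are pairs of points tending to $\bar p$ with $x\ne x'$ and $|v-v'|/|x-x'|\to0$. A multiple of a reflection provides a symmetric $Q$ with
$$Q(x'-x)=v'-v,\qquad\|Q\|=|v-v'|/|x-x'|.$$
Both points are stationary for the quadratic with gradient $y\mapsto v+Q(y-x)$, contradicting (c). □

Thus nonsingularity and (4.1) make the graph a Lipschitz manifold with self-adjoint generalized Hessians almost everywhere. In [17, Theorem 4.2] this structure is derived from prox-regularity.

The index also locates the gap between derivative tests and prox-regularity itself. For $\bar v\in\partial f(\bar x)$, the modulus $\operatorname{cnv}f(\bar x\,|\,\bar v)$ is the supremum of the $s$ such that
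$$f(x')\ge f(x)+v\cdot(x'-x)+sj(x'-x)\tag{4.3}$$
whenever $x'$ is near $\bar x$, $v\in\partial f(x)$, and $(x,v,f(x))$ is near $(\bar x,\bar v,f(\bar x))$. Prox-regularity means that this modulus exceeds $-\infty$.

**Lemma 4.3** (constancy under quadratic shifts). *Let $p_0=(x_0,v_0,t_0)\in\Lambda$, and let $\varphi_s(x)=v_0\cdot x+sj(x-x_0)$ for $s$ in an interval $I$. Suppose $p_0$ has a neighborhood in which, for every $s\in I$, it is the only point of $\Lambda$ with $v=\nabla\varphi_s(x)$. Then $C^*(\varphi_s;x_0,t_0)$ is independent of $s\in I$.*

**Proof.** Apply Lemma 3.1 to $f-\varphi_s$, translated to the origin. For $s'\in I$ near $s$, Lemma 3.2(b) applies to $(s'-s)j$ and identifies its critical groups with the same $\mathcal C$. The groups are thus locally constant on $I$. □

**Theorem 4.4** (the index as the obstruction to prox-regularity). *Let $\bar v\in\partial f(\bar x)$ and $\bar p=(\bar x,\bar v,f(\bar x))$. Assume (4.1) and*
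$$d:=\inf\{\zeta\cdot\xi\mid\zeta\in\partial_M^2f(\bar p)(\xi),\ |\xi|=1\}>-\infty.$$
*For every $s<d$, the function $f-sj(\cdot-\bar x)$ satisfies the conditions of Theorem 4.2 at $\bar p$, with a Morse index $k$ that is independent of $s$. Moreover,*
$$\operatorname{cnv}f(\bar x\,|\,\bar v)=\begin{cases}d&\text{if }k=0,\\-\infty&\text{if }k>0.\end{cases}$$

**Proof.** Normalize $\bar p=0$. Subtracting $sj$ preserves (4.1) and replaces $\zeta$ by $\zeta-s\xi$. So Theorem 4.2(a) holds when $s<d$.

Lemma 4.3 applies on every compact interval $I\subset(-\infty,d)$. Otherwise there would be points of $\Lambda\setminus\{0\}$ tending to $0$ with $v^\nu=s^\nu x^\nu$ and $s^\nu\in I$. By (4.1), $x^\nu\ne0$. In the limit $s\xi\in\partial_M^2f(0)(\xi)$ for some $s\in I$ and $|\xi|=1$, which is impossible. Hence $k$ is independent of $s$.

If $f$ is prox-regular at $0$ for $0$, then $0$ locally minimizes $f-sj$ for very negative $s$, so $k=0$.

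Conversely, let $k=0$, fix $s<d$, and put $g=f-sj$. Then $0$ is a local minimizer of $g$. It is the unique minimizer on some closed ball $B'$, since other nearby minimizers would be stationary. As $v\to0$, the minimizers of $g(x)-v\cdot x$ on $B'$ tend to $0$, and so do their values. By uniqueness of stationary points, they are the points $x(v)$ of Theorem 1.3.

Every point $(x,v,t)$ of the Morse graph of $g$ near $0$ therefore satisfies
$$t=g(x),\qquad g(x')\ge g(x)+v\cdot(x'-x)\quad\text{for }x'\in B'.$$
This gives (4.3) at level $s$, so $\operatorname{cnv}f(0\,|\,0)\ge d$. It also shows that, near $0$, $\Lambda$ consists of the triples $(x,v,f(x))$ with $v\in\partial f(x)$. If (4.3) holds at some level $s'$, adding two instances of it gives $(v-v')\cdot(x-x')\ge s'|x-x'|^2$ on $\Lambda$ near $0$. Hence $d\ge s'$. □

For the function $\frac12x_1^2-\frac34|x_2|^{4/3}$ of [17, Counterexample 3.7], one has $d=1$ and $k=1$. The proximal subgradient assumption in [17, Theorem 3.6] serves to exclude a positive index.

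Because the index is constant along the graph, it can be computed at any convenient nearby point. This yields a monotonicity criterion that assumes neither maximality nor a regular subgradient.

**Theorem 4.5** (local monotonicity implies variational convexity). *Let $\bar v\in\partial f(\bar x)$, and assume (4.1) at $\bar p=(\bar x,\bar v,f(\bar x))$. If*
$$(v-v')\cdot(x-x')\ge s|x-x'|^2$$
*for all pairs of points of $\Lambda$ near $\bar p$, then $f$ is variationally $s$-convex at $\bar x$ for $\bar v$. In particular, this holds if $f$ is Lipschitz near $\bar x$ and $\partial^Cf$ is locally $s$-monotone at $\bar x$ for $\bar v\in\partial f(\bar x)$.*

**Proof.** Theorem 4.4 applies with $d\ge s$. The Morse graph of $g=f-(s-1)j(\cdot-\bar x)$ is strongly monotone near $\bar p$. Choose a proximal subgradient $v_0$ of $g$ at $x_0$, with $p_0=(x_0,v_0,g(x_0))$ so near $\bar p$ that Theorem 1.3(b) applies there.

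For every $r\ge0$, strong monotonicity and (4.1) make $p_0$ the only solution of $v-v_0=-r(x-x_0)$ in a fixed neighborhood in the graph. For large $r$, the point $x_0$ locally minimizes $g(x)-v_0\cdot x+rj(x-x_0)$. By Lemma 4.3, the critical group at $r=0$ lies in degree $0$.

Hence $k=0$, and $\bar v$ is a proximal subgradient of $f$. At a regular subgradient, $f$-local monotonicity of the limiting subdifferential implies variational convexity [16, Theorem 1]. Apply this to $f-sj(\cdot-\bar x)$. The last assertion follows from Proposition 2.3(a). □

**Counterexample 4.6** (limiting subgradients do not suffice). *For the piecewise linear function*
$$f(x)=\min\{|x_2|,\ |x_1|-|x_2|\},$$
*$\partial f$ is locally maximal monotone at $0$ for $0$, but $0$ is not a regular subgradient at $0$.*

**Details.** The function is the minimum of $|x_2|$, $|x_1|+x_2$ and $|x_1|-x_2$. A regular subgradient of $f$ is a subgradient of each active piece, and those of the last two pieces have $|v_2|=1$. So the regular subgradients with $|v|<1$ are exactly the vectors $(0,v_2)$ at points $(x_1,0)$ with $x_1\ne0$.

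After taking limits, $\operatorname{gph}\partial f$ agrees on $\{|v|<1\}$ with the graph of the normal cone mapping of the $x_1$-axis, which is locally maximal monotone. But $f(0,x_2)=-|x_2|$. □

## 5 Application to generalized equations

When a mapping $F$ that is not a gradient is added to the subgradients, there is no function whose critical groups could be used. We work instead with degree theory on the limit graph $G$ of a monotone smoothing on $X$.

Let $O$ be a bounded open set with closure in $X\times\mathbb R^n\times\mathbb R$, and let $\Theta:\operatorname{cl}O\to\mathbb R^n$ be continuous with no zero on $G\cap\operatorname{bdry}O$. For small $\lambda$, the Brouwer degree of $\Theta\circ\Gamma_\lambda$ on $\Gamma_\lambda^{-1}(O)$ at $0$ is defined. By homotopy invariance with varying domains, it is independent of $\lambda$. Denote it by $\deg(\Theta,O)$.

By compactness, this degree inherits homotopy invariance and excision, with zeros counted only on $G$. If it is nonzero, then $\Theta\circ\Gamma_\lambda$ has a zero for every small $\lambda$, and $\Theta$ has a zero on $G\cap O$.

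The next lemma adapts the classical computation of the degree at a minimum, for which see [1].

**Lemma 5.1** (degree at an isolated minimizer). *Let $x_0\in X$ be a local minimizer of $f-\varphi$, with $\varphi$ smooth and $f(x_0)$ finite. If $p_0=(x_0,\nabla\varphi(x_0),f(x_0))$ is an isolated zero on $G$ of $\Theta=v-\nabla\varphi(x)$, then $\deg(\Theta,O)=1$ for all small neighborhoods $O$ of $p_0$.*

**Proof.** Normalize to $\varphi=0$ and $p_0=0$. Local minimizers yield points of $G$, so the minimum is strict. Choose a closed ball $B$ around $0$ and $\gamma>0$ such that:

- $f>0$ on $B\setminus\{0\}$, and $f>3\gamma$ on $\operatorname{bdry}B$;
- the origin is the only point of $G$ with $x\in B$, $v=0$ and $|t|\le3\gamma$.

Put $K(\lambda,a)=\{x\in B\mid f_\lambda(x)\le a\}$. By monotone convergence and compactness, for small $\lambda$ we have $f_\lambda>-\gamma$ on $B$ and $f_\lambda>3\gamma$ on $\operatorname{bdry}B$. Also, $K(\lambda,a)$ shrinks to $\{0\}$ as $\lambda,a\searrow0$. For each $a>0$ there is $\lambda(a)>0$ such that, when $\lambda\le\lambda(a)$, $f_\lambda$ has no critical point in $B$ with value in $[a,3\gamma]$.

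Fix a small $\lambda_1\le\lambda(\gamma/2)$, and let $K=K(\lambda_1,2\gamma)$. We claim that $K$ is contractible.

Consider the set of $\lambda\in(0,\lambda_1]$ such that $K$ can be deformed within itself into $K(\lambda,\gamma)$. A descent flow shows that it contains $\lambda_1$. If $\lambda$ and $\lambda'$ are close, then
$$K(\lambda,\gamma)\subset K(\lambda',2\gamma)\subset K,$$
and a descent flow deforms the middle set into $K(\lambda',\gamma)$. The set of such $\lambda$ is thus open and closed, so it is all of $(0,\lambda_1]$.

For small $a$ and $\lambda\le\lambda(a)$, one more descent deforms $K$ into $K(\lambda,a)$. This can be made to lie in a ball around $0$ contained in $K$, which proves the claim.

Let $h$ be a smooth function that is $\mathcal C^1$-close to $f_{\lambda_1}$ on $B$. The compact manifold with boundary $M=\{x\in B\mid h\le3\gamma/2\}\subset K$ is a retract of $\{x\in B\mid h\le5\gamma/2\}$, which contains $K$. So $M$ is contractible. By the Poincaré–Hopf theorem, $\nabla h$ has degree $\chi(M)=1$ on $\operatorname{int}M$. Homotopy and excision give the result. □

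**Theorem 5.2** (invariance of domain for nongradient equations). *Let $\bar v\in\partial f(\bar x)$, let $G$ be the limit graph of a monotone smoothing near $\bar x$, and let $\Phi:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be continuous. Suppose that, for some open neighborhood $W$ of $\bar p=(\bar x,\bar v,f(\bar x))$:*

(a) *the mapping $(x,v,t)\mapsto\Phi(x,v)$ is injective on $G\cap W$;*

(b) *the projection of $G\cap W$ to the $(x,v)$-space has finite $n$-dimensional Hausdorff measure.*

*Then for every $y$ near $\Phi(\bar x,\bar v)$, the equation $\Phi(x,v)=y$ has exactly one solution in $G\cap W$. It depends continuously on $y$, and it is the limit as $\lambda\searrow0$ of points $\Gamma_\lambda(x_\lambda)$ with $\Phi(x_\lambda,\nabla f_\lambda(x_\lambda))=y$.*

**Proof.** Regard $\Phi$ as a function of $(x,v,t)$. Take a small open neighborhood $O$ of $\bar p$ with compact closure in $W$. By (a), some open ball $Y$ around $\Phi(\bar p)$ misses $\Phi(G\cap\operatorname{bdry}O)$. The degree $\deg(\Phi-y,O)$ is constant for $y\in Y$. It suffices to show that it is nonzero, since continuity and convergence then follow from uniqueness and compactness.

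Choose a proximal subgradient $v_1$ at $x_1$ with $p_1=(x_1,v_1,f(x_1))\in O$ and $\Phi(p_1)\in Y$. Choose $r$ and a closed ball on which $x_1$ is the unique minimizer of $f(x)-v_1\cdot x+rj(x-x_1)$. Subtract $z\cdot x$ from this function and minimize again. For small $z$, this produces points $p_z\in G$, tending to $p_1$ as $z\to0$, that solve
$$v-v_1+r(x-x_1)=z.\tag{5.1}$$

By (b) and [5, 2.10.25], for almost every $z$ only finitely many pairs $(x,v)$ from $G\cap W$ solve (5.1). By (a), each pair determines $t$. Fix such a small $z$, put $p_0=p_z$, and let $\Theta$ be the difference of the two sides of (5.1). Then $y_0=\Phi(p_0)\in Y$. By Lemma 5.1, $\deg(\Theta,O_0)=1$ for a neighborhood $O_0\subset O$ of $p_0$ such that $p_0$ is the only zero of $\Theta$ in $G\cap\operatorname{cl}O_0$.

The mapping $\Phi$ is a homeomorphism of the compact set $G\cap\operatorname{cl}O_0$ onto its image. By Tietze's theorem, there is a continuous $\Psi:\mathbb R^n\to\mathbb R^n$ with $\Theta=\Psi\circ\Phi$ on that set. Hence $\deg(\Psi\circ\Phi,O_0)=1$.

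Let $U_\lambda=\Gamma_\lambda^{-1}(O_0)$ and $h_\lambda=\Phi\circ\Gamma_\lambda$. For small $\lambda$, the product formula for the Brouwer degree [4, §5] reads
$$1=\sum_D\deg(\Psi,D,0)\,\deg(h_\lambda,U_\lambda,D),$$
where $D$ runs over the bounded components of $\mathbb R^n\setminus h_\lambda(\operatorname{bdry}U_\lambda)$. So there is $y_\lambda$ with $\Psi(y_\lambda)=0$ and $\deg(h_\lambda,U_\lambda,y_\lambda)\ne0$.

In particular $y_\lambda=\Phi(q_\lambda)$ for some $q_\lambda\in\Gamma_\lambda(U_\lambda)$. Every cluster point of $q_\lambda$ is a zero of $\Theta$ in $G\cap\operatorname{cl}O_0$, and so equals $p_0$. Thus $y_\lambda\to y_0$. Since $y_0\notin\Phi(G\cap\operatorname{bdry}O_0)$, it follows that $\deg(\Phi-y_0,O_0)\ne0$. By (a) and excision, this equals $\deg(\Phi-y_0,O)$. □

We do not know whether assumption (b) can be removed, as it was for gradient equations in Theorem 1.3. It costs nothing in a derivative test, because a Lipschitz estimate supplies it.

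**Corollary 5.3** (derivative test for generalized equations). *Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, let $\bar v\in\partial f(\bar x)$, and put $\bar y=F(\bar x)+\bar v$. Let $S$ be one of the following mappings:*

(a) *$\partial^Cf$, with $f$ Lipschitz near $\bar x$;*

(b) *an $f$-attentive localization of $\partial f$ at $\bar x$ for $\bar v$, with $f$ amenable at $\bar x$;*

(c) *the mapping whose graph is the $(x,v)$-projection of $G\cap W$, where $f$ is any closed proper function, $G$ comes from a monotone smoothing near $\bar x$, and $W$ is an open neighborhood of $(\bar x,\bar v,f(\bar x))$ in which no two points of $G$ have the same $(x,v)$.*

*Then $(F+S)^{-1}$ has a single-valued Lipschitz continuous localization at $\bar y$ for $\bar x$, defined on a full neighborhood of $\bar y$, if and only if the strict graphical derivative satisfies*
$$0\in D_*(F+S)(\bar x\,|\,\bar y)(\xi)\implies\xi=0.\tag{5.2}$$

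**Proof.** By [17, Proposition 3.1], (5.2) is equivalent to an estimate $|x-x'|\le\kappa|y-y'|$ on $\operatorname{gph}(F+S)$ near $(\bar x,\bar y)$. Only existence remains to be proved.

By Proposition 2.3, in each case there is a limit graph $G$ that, near $\bar p$, projects injectively into $\operatorname{gph}S$. On that part of $G$, the mapping $\Phi(x,v)=F(x)+v$ is injective, and both $x$ and $v=y-F(x)$ are Lipschitz functions of $y=\Phi(x,v)$. The projection is thus a Lipschitz image of a bounded subset of $\mathbb R^n$, so it has finite $n$-dimensional measure. Theorem 5.2 applies. □
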